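# The Exponential Tail Does Not Determine the Implicit Bias on Non-Separable Multiclass Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent converges in direction to the hard-margin multiclass SVM for convex losses with the multiclass exponential tail property of Ravi, Scott, Soudry and Wang (2024). They propose extending this theorem to non-separable data, where the same property suffices in the binary case. We show that the extension is false for every number of classes $K\ge3$. We construct a loss that meets their assumptions and equals cross-entropy on every correctly classified example, yet for which the normalized iterates have no limit on an open set of datasets. The iterates swing forever between the SVM direction and a direction of zero margin. The angle of the swing can be arbitrarily close to $90^\circ$, which is the largest possible. We then determine exactly how far the theorem extends. Under a curvature condition on the loss, the SVM direction is the limit on every dataset if and only if the loss has what we call a facewise exponential tail.

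## 1 Introduction

An unregularized classification risk often has no minimizer. The iterates of gradient descent then diverge, and their direction, known as the *implicit bias*, governs the predictions. For binary linear classification on separable data, Soudry et al. (2018) identified this direction as the hard-margin SVM whenever the loss has an exponential tail. Ji and Telgarsky (2019) removed separability. The iterates follow the SVM direction of the part of the data that can be separated, and the remaining margins converge.

Ravi et al. (2024) carried the first result to $K$ classes. They defined an exponential tail (ET) property for permutation equivariant and relative margin-based (PERM) losses and proved it sufficient on separable data. They name the second result as a target for future work. The question matters more with several classes than with two. A binary dataset in general position is either separable or has a finite risk minimizer. With three classes, the intermediate case occurs as soon as one class can be separated from two that overlap.

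In this work, we show that the ET property does not suffice in this case, and we find the condition that does. The obstruction has no binary counterpart. A multiclass example has $K-1$ margins, and some can diverge while others stay bounded. The ET property describes the loss only where all margins are large. We show that convexity and symmetry do not transfer this description to the other regimes.

### 1.1 Contributions

**A loss with an exponential tail and no limit direction (Theorem 3.1, Corollary 3.2).** For a single loss, we exhibit a continuum of limit points of the normalized iterates, for every initialization and every stable learning rate. Convergence fails for almost every dataset in which one class is separable from the mutually overlapping others and contributes a support vector. The loss equals cross-entropy wherever all margins are non-negative, so no strengthening of the ET property in that region can repair the theorem.

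**A necessary and sufficient tail condition (Definition 2.3, Theorem 3.3).** We characterize the losses for which the theorem holds on all datasets. The condition follows from the ET property when $K=2$. It holds for cross-entropy and the PairLogLoss for every $K$.

### 1.2 Related Work

We use the decomposition of Ji and Telgarsky (2019) into a separable and an overlapping part. Ji et al. (2020) show, for general convex binary losses, that gradient descent and the regularization path share their limit direction. We borrow two of their ideas: the telescoping argument in Lemma 4.2, and the use of an alternating tail to prevent convergence. Their non-convergent loss has no exponential tail, and in the binary case it could not have one. Our construction places such a tail where the multiclass ET property does not see it.

Thrampoulidis (2024) proves convergence to a constrained SVM for cross-entropy with sparse soft labels. The sufficiency half of Theorem 3.3 is in the spirit of these three papers. The main new results here are the counterexample and the necessity half.

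PERM losses and their truncations are due to Wang and Scott (2024). Later multiclass work studies generalization (Schliserman and Koren, 2025) and other optimizers (Fan et al., 2025) under a separability assumption. We know of no earlier counterexample or characterization for PERM losses on non-separable data.

### 1.3 Notations

Write $[K]=\{1,\dots,K\}$. The standard basis of $\mathbb R^K$ is $\mathbf e_1,\dots,\mathbf e_K$, and $\mathbf 1$ is an all-ones vector. The symbols $\succeq$ and $\succ$ compare vectors entrywise, and $\min u$ is the smallest entry of $u$. Matrices carry the Frobenius inner product and norm. Constants $C$ may depend on the loss, dataset, learning rate and initialization, but not on time.

## 2 Multiclass Loss Functions

### 2.1 PERM losses with an exponential tail

A PERM loss is specified by a symmetric *template* $\psi:\mathbb R^{K-1}\to\mathbb R$. A score vector $v\in\mathbb R^K$ with label $y$ incurs the loss $\psi((v_y-v_k)_{k\ne y})$. Cross-entropy has the template $\psi^{\rm CE}(u)=\log(1+\sum_je^{-u_j})$. The PairLogLoss has the template $\sum_j\log(1+e^{-u_j})$. The following are the assumptions of Ravi et al. (2024).

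**Assumption 2.1.** The template is convex, $\beta$-smooth and non-negative, and $\nabla\psi\prec0$. It has the ET property: for some $c>0$ and $u_0\in\mathbb R$,
$$c\Big(1-\sum_je^{-u_j}\Big)e^{-u_i}\le-\partial_i\psi(u)\le c\,e^{-u_i}\qquad\text{for all $i$, whenever }\min u>u_0 .$$

### 2.2 Regularity assumption on truncations

For $0\le m\le K-1$ and $a\in\mathbb R^m$, the *truncation* of $\psi$ is
$$\psi_m(a)=\lim_{s\to\infty}\psi(a,s\mathbf 1)=\inf_z\psi(a,z),$$
with $\psi_{K-1}=\psi$. As a pointwise limit, it is symmetric, non-increasing, convex and $\beta$-smooth.

**Assumption 2.2.** For $1\le m\le K-1$, the truncation $\psi_m$ is strongly convex on bounded sets.

Both losses above satisfy this assumption. It implies that $\nabla\psi_m\prec0$, and that $\psi_m(a)\ge\psi_1(\min a)\to\infty$ as $\min a\to-\infty$.

### 2.3 Facewise analogue of the exponential tail property

Suppose that $m\le K-2$ margins are held at $a\in\mathbb R^m$. The loss that remains to be removed by increasing the other margins $z$ is
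$$g_a(z)=\psi(a,z)-\psi_m(a).$$
This function is positive and decreasing in each entry of $z$.

**Definition 2.3 (Facewise exponential tail).** The template has an *exponential tail at $a$* if
$$\lim_{s\to\infty}-\frac1s\log g_a(s\zeta)=\min\zeta\qquad\text{for every }\zeta\succ0 .$$
It has a *facewise exponential tail* if this holds for all $0\le m\le K-2$ and all $a\in\mathbb R^m$.

**Remark 2.4.** Integrating the ET bounds along the ray $z+r\mathbf 1$, $r\ge0$, gives $\psi(z)-\psi_0\sim c\sum_je^{-z_j}$ as $\min z\to\infty$. So the case $m=0$ always holds, and it is the only case when $K=2$. For cross-entropy and the PairLogLoss, $g_a(z)$ is within constant factors of $\sum_je^{-z_j}$ for each $a$ and all $z\succeq0$. Both losses therefore have a facewise exponential tail.

## 3 Main Results

Consider a dataset $\{(x_n,y_n)\}_{n=1}^N$ in $\mathbb R^d\times[K]$, with feature matrix $X$. For $W\in\mathbb R^{d\times K}$ and $k\ne y_n$, the margin of the *pair* $(n,k)$ is
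$$u_{n,k}(W)=(w_{y_n}-w_k)^\top x_n=\langle W,\tilde x_{n,k}\rangle,\qquad\tilde x_{n,k}=x_n(\mathbf e_{y_n}-\mathbf e_k)^\top .$$
The risk $\mathcal R(W)=\sum_n\psi((u_{n,k}(W))_{k\neq y_n})$ is $L$-smooth with $L=\beta K\sigma_{\max}^2(X)$. The factor $K$ is the squared norm of the map from scores to margins. Gradient descent is
$$W_{t+1}=W_t-\eta\nabla\mathcal R(W_t),\qquad0<\eta<2/L .$$

Call a pair *separable* if its margin is positive for some $W$ whose margins are all non-negative. Otherwise call it *overlapping*. Throughout, we assume that the dataset has at least one separable pair. Let $S$ be the span of the matrices $\tilde x_{n,k}$ of the overlapping pairs. Summing one witness for each separable pair gives a matrix $W_+\in S^\perp$ whose separable margins are all positive.

For $b\in[0,\infty)^N$, define the weighted SVM
$$\hat W[b]=\operatorname{argmin}\big\{\|W\|:\ W\in S^\perp,\ u_{n,k}(W)\ge b_n\text{ for all separable }(n,k)\big\}.$$
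The *SVM solution* is $\hat W=\hat W[\mathbf 1]$. On separable data, $S=\{0\}$ and $\hat W$ is the usual hard-margin multiclass SVM.

Let $a_n(W)$ list the overlapping margins of example $n$, and let $z_n(W)$ list its separable margins. By Lemma 4.1 below, $a_n(W_t)$ converges to a vector $\bar a_n$ that depends only on the loss and the data. Call example $n$ *misclassified* if $\bar a_n$ has a negative entry. For $\theta\in[0,1]$, let $\hat W_\theta$ be the weighted SVM with $b_n=1$ on misclassified examples and $b_n=\theta$ on all others. Thus $\hat W_1=\hat W$, while $\hat W_0$ demands a positive margin only from the misclassified examples.

**Theorem 3.1.** *For every $K\ge3$ and $\varepsilon>0$, there is a template $\psi^\star$ with the following properties.*

1. *It satisfies Assumptions 2.1 and 2.2.*
2. *It equals $\psi^{\rm CE}$ on $\{u\succeq0\}$, and $\|\nabla\psi^\star-\nabla\psi^{\rm CE}\|\le\varepsilon$ everywhere.*
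3. *Take any dataset in which some misclassified example has a separable pair, any $\eta<2/L$, and any $W_0$. Then $\hat W_\theta/\|\hat W_\theta\|$ is a limit point of $W_t/\|W_t\|$ for every $\theta\in[0,1]$.*

Say that class $K$ is *isolated* if two conditions hold: the overlapping pairs are exactly those with $y_n<K$ and $k<K$, and the features with $y_n<K$ span $\mathbb R^d$.

**Corollary 3.2.** *Let $K\ge3$.*

(a) *Let $d\ge2$ and use the loss $\psi^\star$. For almost every dataset in which class $K$ is isolated and contains a support vector of $\hat W$, the sequence $W_t/\|W_t\|$ has no limit.*

(b) *For every $\alpha>0$, there is a nonempty open set of such datasets, with $d=2$ and $N=2K-2$, on which two limit points make an angle of at least $\pi/2-3\alpha$. One is the SVM direction. The other has zero margin on the example of class $K$.*

(c) *For any loss satisfying Assumptions 2.1 and 2.2, no two limit points make an angle greater than $\pi/2$.*

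In part (b) with small $\alpha$, nearly half of all test directions are assigned to class $K$ infinitely often and to another class infinitely often. The next theorem says exactly which losses avoid such failures.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

(i) *The template has a facewise exponential tail.*

(ii) *For every dataset, every $\eta<2/L$ and every $W_0$, we have $W_t=\hat W\log t+o(\log t)$.*

(iii) *For every dataset in dimension $d\le K$, some $\eta<2/L$ and some $W_0$ give $W_t/\|W_t\|\to\hat W/\|\hat W\|$.*

## 4 Proofs

We first reduce the excess risk to the functions $g_a$. We then show that these functions determine the direction of the iterates, and conversely. Finally, we construct $\psi^\star$. Supporting lemmas and Corollary 3.2 are proved in the appendices.

### 4.1 Bounding the Excess Risk

Let $m_n$ be the number of overlapping pairs of example $n$. Define
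$$F(W)=\sum_n\psi_{m_n}(a_n(W)),\qquad\mathcal E(W)=\mathcal R(W)-\inf\mathcal R .$$
Then $\mathcal R(W)=F(W)+\sum_ng_{a_n(W)}(z_n(W))$. Here and below, expressions involving $z_n$ refer only to examples that have a separable pair.

**Lemma 4.1.** *The function $F$ has a minimizer $V$ with $z_n(V)\succeq0$ for all $n$, and $\min F=\inf\mathcal R$. The vectors $\bar a_n=a_n(V)$ are the same for all minimizers of $F$. With $g_n=g_{\bar a_n}$,*
$$\mathcal E(V+U)\le\sum_ng_n(z_n(U))\qquad\text{for all }U\in S^\perp.\tag{1}$$
*Along gradient descent, $\mathcal E(W_t)$ decreases to $0$, $\|W_t\|\to\infty$, and $\sum_t\|W_{t+1}-W_t\|^2<\infty$. The projection of $W_t$ on $S$ converges, and $a_n(W_t)\to\bar a_n$. Moreover,*
$$g_n(z_n(W_t))\le C\,\mathcal E(W_t),\tag{2}$$
*and for all $t'\le t$ and all matrices $U$,*
$$\|W_t-U\|^2+2\eta(t-t')\mathcal E(W_t)\le\|W_{t'}-U\|^2+2\eta(t-t')\mathcal E(U)+C.\tag{3}$$

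The proof is in Appendix A. Inequality (2) evaluates the tail at the limit $\bar a_n$ rather than at the current margins. This is why Definition 2.3 needs no uniformity in $a$.

### 4.2 From Tails to Directions

**Lemma 4.2.** *Let $b\succ0$ and $s_i\to\infty$. Suppose that*
$$-\frac1{s_i}\log g_n(s_i\zeta)\to\frac{\min\zeta}{b_n}\qquad\text{for all $n$ and all }\zeta\succ0 .$$
*If $\|W_{t_i}\|/s_i\to1$, then $W_{t_i}/\|W_{t_i}\|\to\hat W[b]/\|\hat W[b]\|$.*

Such times $t_i$ always exist, since $\|W_t\|$ diverges with bounded increments.

*Proof.* Put $\gamma=1/\|\hat W[b]\|$, $\hat U=\gamma\hat W[b]$, $Z_t=W_t-V$ and $\rho_t=\|Z_t\|$. Fix $\epsilon\in(0,1/3)$. We claim that for all large $i$,
$$\mathcal R\big(V+(1+\epsilon)\rho_t\hat U\big)\le\mathcal R(W_t)\qquad\text{whenever }\epsilon s_i\le\rho_t\le3s_i.\tag{4}$$

Suppose not. Pass to a subsequence with violating times $t=t(i)$ such that $\rho_t/s_i\to r\in[\epsilon,3]$. Since $z_n(\hat U)\succeq\gamma b_n\mathbf 1$, inequality (1) and monotonicity give
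$$\mathcal E\big(V+(1+\epsilon)\rho_t\hat U\big)\le\exp\big(-(1+\epsilon)\gamma rs_i+o(s_i)\big).$$

The projection of $Z_t$ on $S^\perp$ has norm at most $\rho_t$. By minimality of $\hat W[b]$, some separable pair $(n,k)$ has margin at most $\gamma b_n\rho_t$ under this projection. Pass to a further subsequence on which the pair is fixed. The rest of $W_t$ is bounded. Hence $z_n(W_t)\preceq s_i\zeta$ for large $i$, where $\zeta_k=(1+\epsilon/2)\gamma rb_n$ and the other entries of $\zeta$ are a large constant. By (2),
$$C\,\mathcal E(W_t)\ge g_n(s_i\zeta)=\exp\big(-(1+\epsilon/2)\gamma rs_i+o(s_i)\big).$$
The two bounds contradict the violation, which proves (4).

Apply (3) with $t'=0$ and $U=W_{t_i}$. It shows that $\rho_t\le3s_i$ for all $t\le t_i$, once $i$ is large. Let $t_i'-1$ be the last time before $t_i$ with $\rho_t<\epsilon s_i$. Then $\rho_{t_i'}\le\epsilon s_i+C$, and (4) holds for $t_i'\le t<t_i$.

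Write $\Delta_t=-\eta\nabla\mathcal R(W_t)$. For these $t$, convexity and (4) give
$$(1+\epsilon)\rho_t\langle\Delta_t,\hat U\rangle\ge\langle\Delta_t,Z_t\rangle=\tfrac12\big(\rho_{t+1}^2-\rho_t^2-\|\Delta_t\|^2\big)\ge\rho_t(\rho_{t+1}-\rho_t)-\tfrac12\|\Delta_t\|^2 .$$
Divide by $\rho_t$ and sum over $t$. Since $\sum_t\|\Delta_t\|^2<\infty$,
$$(1+\epsilon)\langle Z_{t_i},\hat U\rangle\ge\rho_{t_i}-(2+\epsilon)\rho_{t_i'}-o(1).$$
Therefore $\liminf_i\langle Z_{t_i},\hat U\rangle/\rho_{t_i}\ge(1-3\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$. ∎

**Proposition 4.3.** *If $\psi$ has an exponential tail at $\bar a_n$ for every example $n$ with a separable pair, then $W_t=\hat W\log t+o(\log t)$.*

*Proof.* Apply Lemma 4.2 with $b=\mathbf 1$, $t_i=i$ and $s_i=\|W_i\|$. It gives $W_t=\sigma_t(\hat W+o(1))$, where $\sigma_t=\|W_t\|/\|\hat W\|$. We must show that $\sigma_t\sim\log t$.

Fix $\epsilon>0$ and let $U_t=V+(1+\epsilon)\hat W\log t$. By (1), $\mathcal E(U_t)\le1/t$ for large $t$. So (3) with $t'=0$ gives $\mathcal E(W_t)=O(\log^2t/t)$. Some separable margin of $\hat W$ equals $1$, so (2) gives $\mathcal E(W_t)\ge e^{-(1+o(1))\sigma_t}$. Hence $\sigma_t\ge(1-o(1))\log t$.

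Suppose that $\sigma_t\ge(1+2\epsilon)\log t$ for infinitely many $t$. For each such $t$, choose $t'<t$ with $\sigma_{t'}=(1+\epsilon)\log t+O(1)$. Then $\|W_{t'}-U_t\|=o(\log t)$. Now (3) gives $\|W_t-U_t\|=o(\log t)$, a contradiction. ∎

This proves (i) ⇒ (ii) in Theorem 3.3. The implication (ii) ⇒ (iii) is immediate.

### 4.3 From Directions to Tails

For the remaining implication, we build a dataset whose trajectory reveals the tail at a prescribed point.

**Lemma 4.4.** *Let $1\le m\le K-2$, $a\in\mathbb R^m$, and $\zeta\in\mathbb R^{K-1-m}$ with $\min\zeta=1$. There is a dataset in dimension at most $K$, containing every class, with the following properties.*

- **(T1)** *Example $1$ has $\bar a_1=a$ and $z_1(\hat W)=\zeta$, up to the order of the entries.*
- **(T2)** *Some example $(f,K)$ has a unit feature vector $f$ orthogonal to all other features, and $\hat W^\top f=\mathbf e_K-\mathbf 1/K$.*
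- **(T3)** *For every $c\in(0,1)$, some $U\in S^\perp$ satisfies $z_1(U)\succeq z_1(\hat W)$, $z_n(U)\succeq(1+c)\mathbf 1$ for $n\ne1$, and $0<\langle U,\hat W\rangle<(1+c)\|\hat W\|^2$.*

The construction is in Appendix C.

*Proof of (iii) ⇒ (i).* By Remark 2.4 and rescaling, it suffices to treat $m\ge1$ and $\min\zeta=1$. Run gradient descent as in (iii) on the dataset of Lemma 4.4.

*Step 1: the speed of the iterates.* By (T2), the vector $W_t^\top f$ evolves as gradient descent on the single example $(1,K)$ in dimension one. That dataset is separable, and its SVM solution is $\mathbf e_K-\mathbf 1/K$. Remark 2.4 and Proposition 4.3 give $W_t^\top f=(\hat W^\top f+o(1))\log t$. Together with the directional convergence in (iii), this yields
$$W_t=(\hat W+o(1))\log t.\tag{5}$$

*Step 2: the tail is not too heavy.* Apply (3) with $t'=0$ and $U=W_{t^2}$. By (5), for $t\ge2$,
$$\mathcal E(W_t)\le\mathcal E(W_{t^2})+C\,\frac{\log^2t}t .$$
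Iterating along $t,t^2,t^4,\dots$ gives $\mathcal E(W_t)=O(\log^2t/t)$.

Fix $\epsilon\in(0,1)$ and let $t=\lfloor e^{(1-\epsilon)s}\rfloor$. For large $s$, (5) and (T1) give $z_1(W_t)\preceq s\zeta$. So (2) gives $g_a(s\zeta)\le Cs^2e^{-(1-\epsilon)s}$. Hence
$$\liminf_{s\to\infty}-\frac1s\log g_a(s\zeta)\ge\min\zeta.\tag{6}$$
Since $a$ and $\zeta$ were arbitrary, (6) holds for every $m$, $a$ and $\zeta\succ0$.

*Step 3: the tail is not too light.* Suppose that $g_a(s_i\zeta)\le e^{-(1+c)s_i}$ for some $c\in(0,1)$ and some $s_i\to\infty$. Take $U$ from (T3). Use this supposition for example $1$, and (6) for all other examples. Then (1) gives
$$\mathcal E(V+s_iU)\le e^{-(1+c-o(1))s_i}.$$
Let $\lambda_0=\langle U,\hat W\rangle/\|\hat W\|^2$, and choose $\lambda\in(\lambda_0,1+c)$. Apply (3) with the comparison point $V+s_iU$ and the times $t'=\lfloor e^{\lambda_0s_i}\rfloor$ and $t=\lfloor e^{\lambda s_i}\rfloor$. Divide by $s_i^2$ and use (5). In the limit,
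$$\|\lambda\hat W-U\|\le\|\lambda_0\hat W-U\| .$$
This is impossible, because $\lambda_0\hat W$ is the unique multiple of $\hat W$ nearest to $U$. So the limit in Definition 2.3 exists and equals $\min\zeta$. ∎

### 4.4 Constructing the Counterexample

Let $H$ be the one-sided Huber function: $H(x)=0$ for $x\le0$, $H(x)=x^2/2$ for $0\le x\le1$, and $H(x)=x-1/2$ for $x\ge1$. We use the following tail, which is constructed in Appendix B.

**Lemma 4.5.** *There is a convex, non-increasing function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)\le1$, $\varphi(\infty)=0$, $|\varphi'|\le1$ and $\varphi'$ Lipschitz, that has the following property. For every $\theta\in(0,1]$, there is a sequence $s_i\to\infty$ such that $-s_i^{-1}\log\varphi(rs_i)\to\theta r$ for all $r>0$.*

*Proof of Theorem 3.1.* Define
$$G(a,z)=\int_0^1H\big(-a-\delta+\delta\varphi(z)\big)\,d\delta,\qquad\psi^\star(u)=\psi^{\rm CE}(u)+\frac{\varepsilon}{2K^2}\sum_{j\ne l}G(u_j,u_l).$$

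*The assumptions hold.* The argument of $H$ is convex and non-increasing in $(a,z)$, and $H$ is convex and non-decreasing. So $G$ is convex, non-increasing and non-negative. The gradient of the integrand is $H'(\cdot)\,(-1,\delta\varphi'(z))$. It is Lipschitz uniformly in $\delta$, and its entries have absolute value at most $1$. Thus $\psi^\star$ is symmetric, convex, smooth, non-negative and strictly decreasing, and its gradient is within $\varepsilon$ of that of $\psi^{\rm CE}$.

If $a,z\ge0$, the argument of $H$ is non-positive, so $G(a,z)=0$. Hence $\psi^\star=\psi^{\rm CE}$ on $\{u\succeq0\}$, and the ET property is inherited. Each truncation of $\psi^\star$ is a truncation of $\psi^{\rm CE}$ plus a convex function. This gives Assumption 2.2.

*The tails.* Fix $a\in\mathbb R^m$, and let $\min z$ be large. Then $G(z_l,a_j)=0$ and $G(z_l,z_{l'})=0$, so
$$g^\star_a(z)=g_a^{\rm CE}(z)+\frac\varepsilon{2K^2}\sum_{j,l}\big[G(a_j,z_l)-G(a_j,\infty)\big].$$
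The bracket vanishes if $a_j\ge0$. If $a_j<0$, then convexity of $H$ and $H'\le1$ give
$$\varphi(z_l)\int_0^1\delta H'(-a_j-\delta)\,d\delta\ \le\ G(a_j,z_l)-G(a_j,\infty)\ \le\ \varphi(z_l),$$
and the integral is positive. Up to constant factors, therefore, $g_n(z)$ equals $\sum_l(e^{-z_l}+\varphi(z_l))$ for misclassified examples and $\sum_le^{-z_l}$ for the others.

*The limit points.* Fix $\theta\in(0,1]$ and take $s_i$ from Lemma 4.5. The hypothesis of Lemma 4.2 holds with $b_n=1/\theta$ on misclassified examples and $b_n=1$ elsewhere. Since $\hat W[b]=\hat W_\theta/\theta$, the direction of $\hat W_\theta$ is a limit point.

It remains to treat $\theta=0$. The matrix $\hat W_\theta$ is feasible for the problem defining $\hat W_0$, and $\hat W_0+\theta\hat W$ is feasible for the problem defining $\hat W_\theta$. Hence
$$\|\hat W_\theta-\hat W_0\|^2\le\|\hat W_\theta\|^2-\|\hat W_0\|^2\to0\qquad\text{as }\theta\to0.$$
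We have $\hat W_0\ne0$ because some misclassified example has a separable pair. The set of limit points is closed, so it contains the direction of $\hat W_0$. ∎

**Remark 4.6.** Oscillation is not needed to move the implicit bias. With $\varphi(z)=\log(1+e^{-\theta z})$ for a fixed $\theta\in(0,1)$, the same proof shows convergence to the direction of $\hat W_\theta$.

## 5 Limitations

**Size of the residual.** Theorem 3.3 gives a residual of $o(\log t)$, whereas Ravi et al. obtain a bounded residual on separable data under a nondegeneracy assumption. We do not determine which losses give a bounded residual on non-separable data.

**Almost all datasets.** Theorem 3.3 characterizes convergence on *every* dataset, and its necessity proof uses datasets that are not generic. Corollary 3.2 shows that failure can be generic. The exact condition for convergence on *almost every* dataset may be weaker than Definition 2.3.

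**Flat truncations.** We use Assumption 2.2 to obtain (2). Without it, the overlapping margins may converge slowly, and a pointwise tail condition may no longer be the right one.

## 6 Conclusion

The multiclass ET property fixes the implicit bias on separable data, but it does not do so once some classes overlap. A loss can agree with cross-entropy on every correct prediction and still leave gradient descent without a limit direction. For losses with locally strongly convex truncations, the SVM theorem extends to all datasets exactly when the same exponential rate holds in every regime where some margins diverge and the others stay fixed.

## Appendix A: Proof of Lemma 4.1

**The minimizer.** Suppose that $W\in S$ has no negative overlapping margin. For large $\lambda$, all margins of $W+\lambda W_+$ are non-negative. By definition, its overlapping margins then vanish, so $W\in S\cap S^\perp=\{0\}$. Thus
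$$\text{every nonzero }W\in S\text{ has a negative overlapping margin.}\tag{7}$$
By compactness of the unit sphere and Section 2.2, $F$ is coercive on $S$.

The function $F$ depends only on the projection of its argument on $S$, and the map $W\mapsto(a_n(W))_n$ is injective on $S$. So $F$ is strongly convex on bounded subsets of $S$ and has a unique minimizer $\bar V\in S$. Take $V=\bar V+\lambda W_+$ with $\lambda$ large.

We have $\mathcal R\ge F$, and $\mathcal R(\bar V+\lambda W_+)\to F(\bar V)$ as $\lambda\to\infty$. Hence $\inf\mathcal R=\min F$. For $U\in S^\perp$, we get $\mathcal E(V+U)=\sum_ng_n(z_n(V)+z_n(U))$, and monotonicity gives (1).

**The trajectory.** Let $\Delta_t=W_{t+1}-W_t$. Smoothness gives
$$\mathcal R(W_{t+1})\le\mathcal R(W_t)-(1/\eta-L/2)\|\Delta_t\|^2.$$
So the risk decreases and $\sum_t\|\Delta_t\|^2<\infty$. Convexity gives
$$\|W_{t+1}-U\|^2\le\|W_t-U\|^2+2\eta\big(\mathcal E(U)-\mathcal E(W_t)\big)+\|\Delta_t\|^2.$$
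Summing proves (3). Taking $t'=0$ and $t\to\infty$ shows that $\lim_t\mathcal E(W_t)\le\mathcal E(U)$ for every $U$, so $\mathcal E(W_t)\to0$. The risk strictly decreases along $W_+$ and so has no minimizer. Therefore $\|W_t\|\to\infty$.

**Inequality (2).** We have $F(W_t)-\min F\le\mathcal E(W_t)\le\mathcal E(W_0)$. So the projections of $W_t$ on $S$ stay in a compact sublevel set of $F$. By strong convexity, their squared distance to $\bar V$ is at most $C\mathcal E(W_t)$. In particular, they converge, and $\|a_n(W_t)-\bar a_n\|^2\le C\mathcal E(W_t)$.

For fixed $z$, the function $h(a)=g_a(z)$ is non-negative and $2\beta$-smooth. Hence $\|\nabla h\|^2\le4\beta h$, and
$$h(\bar a)\le h(a)+2\sqrt{\beta h(a)}\,\|\bar a-a\|+\beta\|\bar a-a\|^2\le2h(a)+2\beta\|\bar a-a\|^2 .$$
Take $a=a_n(W_t)$, $\bar a=\bar a_n$ and $z=z_n(W_t)$. Then $h(a)\le\mathcal E(W_t)$, and (2) follows. ∎

## Appendix B: Proof of Lemma 4.5

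Let $\ell(x)=\log(1+e^{-x})$, and let $\theta_1,\theta_2,\dots$ enumerate the rationals in $(0,1]$. We take
$$\varphi(z)=\sum_{i\ge1}c_i\,H\big(\ell(\theta_iz/2)-\kappa_i\big),$$
with positive constants chosen inductively. Each summand vanishes for large $z$.

Start with $c_1=1/2$ and $Z_0=0$. Suppose that $c_i$ is given and that the first $i-1$ summands vanish on $[Z_{i-1},\infty)$. Set
$$s_i=i\max\{1,\ \log(1/c_i),\ Z_{i-1}\},\qquad\kappa_i=\tfrac12\ell(\theta_i\,is_i/2),\qquad c_{i+1}=\min\{c_i/2,\ e^{-is_i}\}.$$
Each function $H(\ell(\theta_iz/2)-\kappa_i)$ is convex, non-increasing and at most $1$ at $z=0$. Its derivative is $1$-Lipschitz and bounded by $1$ in absolute value. Since $\sum_ic_i\le1$, the function $\varphi$ has the stated regularity, and $\varphi(\infty)=0$ by dominated convergence.

Let $z\in[s_i/i,\ is_i]$. The summands before the $i$-th vanish. Those after it add up to at most $2c_{i+1}\le2e^{-z}$. In the $i$-th summand, the argument of $H$ lies between $\frac12\ell(\theta_iz/2)$ and $\ell(\theta_iz/2)<1$. Since $e^{-x}/2\le\ell(x)\le e^{-x}$ for $x\ge0$,
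$$\frac{c_i}{32}e^{-\theta_iz}\le\varphi(z)\le3e^{-\theta_iz}.$$
Finally, $\log(1/c_i)=o(s_i)$. The claim follows along any subsequence with $\theta_i\to\theta$. ∎

## Appendix C: Proof of Lemma 4.4

Let $B=\{1,\dots,m+1\}$ and $J=\{m+2,\dots,K\}$. Index $\zeta$ by $J$, in an order with $\zeta_K=1$. Set $\mu_K=0$ and $\mu_j=\zeta_j-1/(m+2)>0$ for the other $j\in J$.

Take orthonormal vectors $p$, $q$ and $f_j$ for $j\in J$. They span $K-m+1\le K$ dimensions. Choose $\Lambda>0$ with $\Lambda^2>K\max_j\mu_j$, and put
$$x_1=\Lambda p-\sum_{j\in J}\mu_jf_j,\qquad x(\lambda,\tau)=\lambda x_1+(\tau-\lambda)q .$$
The dataset consists of example $(x_1,1)$, where $x_1=x(1,1)$, the examples $(f_j,j)$ for $j\in J$, and some *balancing* examples. These have the form $(x(\lambda,\tau),y)$ with $y\in B$ and $\lambda\ge2$.

**Choosing the balancing examples.** Fix $v\in\mathbb R^K$ with $v_1-v_{1+i}=a_i$ for $i\in[m]$. Let $V_0=(p/\Lambda+q)v^\top$, so that $V_0^\top x(\lambda,\tau)=\tau v$.

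For $y\in B$, let $D_y(\tau)$ be the gradient of $v'\mapsto\psi_m((v'_y-v'_k)_{k\in B\setminus\{y\}})$ at $v'=\tau v$. It is a combination of the vectors $\mathbf e_y-\mathbf e_k$, $k\in B\setminus\{y\}$, with strictly negative coefficients. It lies in the $m$-dimensional space $T$ of zero-sum vectors supported on $B$. By symmetry, $\sum_{y\in B}D_y(0)=0$, and $D_2(0),\dots,D_{m+1}(0)$ is a basis of $T$.

We will arrange that, summing over all examples with labels in $B$,
$$\sum_n\tau_nD_{y_n}(\tau_n)=0\qquad\text{and}\qquad\sum_n\lambda_nD_{y_n}(\tau_n)=0.\tag{8}$$

The map $(\tau_2,\dots,\tau_{m+1})\mapsto\sum_{y=2}^{m+1}\tau_yD_y(\tau_y)$ is continuous. Near $0$, it equals an invertible linear map onto $T$ plus $o(\|\tau\|)$. By Brouwer's fixed-point theorem, its image contains a neighborhood of $0$ in $T$. So it takes the value $-D_1(1)/M$ for some large integer $M$. With the corresponding $\tau_y$, add $M$ copies of $(x(2,\tau_y),y)$ for each $y=2,\dots,m+1$. The first equation in (8) now holds.

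Next, write the negative of the current second sum as $\sum_{y\in B}\lambda_yD_y(0)$. Adding a common constant to the coefficients does not change this vector, so we may take all $\lambda_y\ge2$. Add the examples $(x(\lambda_y,0),y)$ for $y\in B$. Both equations in (8) now hold.

Since $x(\lambda,\tau)$ is linear in $(\lambda,\tau)$, (8) gives
$$\sum_{n:\,y_n\in B}x_nD_{y_n}(\tau_n)^\top=0.\tag{9}$$
This is a linear dependence, with strictly negative coefficients, among all $\tilde x_{n,k}$ with $y_n,k\in B$. So all those pairs are overlapping.

**The SVM solution.** Define
$$\nu=\frac1{m+2}\sum_{y\in B}(\mathbf e_y-\mathbf e_K),\qquad W'=\sum_{j\in J}f_j(\mathbf e_j-\mathbf 1/K)^\top,\qquad W''=\frac1\Lambda\,p\,\nu^\top .$$
The columns of $W'$ indexed by $B$ are equal, and the same holds for $W''$. Under $W'+W''$:

- every margin of $(f_j,j)$ equals $1$;
- example $1$ has margin $\nu_1-\nu_j+\mu_j=\zeta_j$ against each $j\in J$;
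- a balancing example has margin $\lambda_n\zeta_j$ against each $j\in J$;
- all margins with $y_n,k\in B$ are zero.

Hence the pairs with $y_n,k\in B$ are the only overlapping ones. Equation (9) then says that $\nabla F(V_0)=0$. So $V_0$ minimizes $F$, and $\bar a_1=a$.

The matrix $W'+W''$ is feasible for the SVM. To verify optimality, write
$$W'+W''=\frac{x_1\nu^\top}{\Lambda^2}+\sum_{j\in J}f_j\Big(\mathbf e_j-\frac{\mathbf 1}K+\frac{\mu_j\nu}{\Lambda^2}\Big)^{\!\top}.$$
The first term is a positive multiple of $\tilde x_{1,K}$ plus an element of $S$, and the constraint $(1,K)$ is tight. The vector in parentheses sums to zero and, by the choice of $\Lambda$, is negative outside coordinate $j$. So the $j$-th summand is a positive combination of the tight constraints of example $(f_j,j)$. These are the KKT conditions, and therefore $\hat W=W'+W''$.

This proves (T1). It also proves (T2) with $f=f_K$, because $\mu_K=0$.

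For (T3), take $U=(1+c)W'+W''\in S^\perp$. The separable margins of example $1$ become $\zeta_j+c\mu_j\ge\zeta_j$. Those of the balancing examples are at least $2$, and those of $(f_j,j)$ equal $1+c$. Since $W'$ and $W''$ are orthogonal and nonzero,
$$0<\langle U,\hat W\rangle=(1+c)\|W'\|^2+\|W''\|^2<(1+c)\|\hat W\|^2.\qquad∎$$

## Appendix D: Proof of Corollary 3.2

Suppose that class $K$ is isolated. Then $S^\perp$ consists of the matrices with $w_1=\dots=w_{K-1}$. Each weighted SVM has columns summing to zero and is determined by $w=w_1-w_K$. This vector solves a binary problem: minimize $\|w\|$ subject to $w^\top x_n\ge b_n$ for $y_n<K$ and $-w^\top x_n\ge b_n$ for $y_n=K$.

The function $F$ does not depend on the features of class $K$, so neither does the set of misclassified examples. By (7), that set is empty only if $\nabla F(0)=0$. By symmetry of $\psi_{K-2}$, this requires the class sums $\sum_{n:y_n=y}x_n$ to be equal for all $y<K$. Whenever they are not all equal, Theorem 3.1 applies.

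**(a)** Fix the labels and the features with $y_n<K$. Outside a null set, their class sums are not all equal. These features determine the minimum-norm vector $p$ with $p^\top x_n\ge1$ on the misclassified examples. (If no such vector exists, class $K$ cannot be isolated.)

Suppose that $W_t/\|W_t\|$ converges. By Theorem 3.1, $\hat W_0$ is a positive multiple of $\hat W$. Its constraints with $b_n=0$ are then inactive, so its vector $w$ equals $p$. Thus the SVM vector is $\lambda p$ for some $\lambda>0$. There are three cases.

- Some example with $y_n<K$ is a support vector. Then $\lambda=1/p^\top x_n$ takes one of finitely many fixed values. The support vector of class $K$ lies on one of finitely many fixed hyperplanes.
- Two examples of class $K$ are support vectors. Then their features satisfy $p^\top x=p^\top x'$.
- The only support vector is a single example of class $K$. By the KKT conditions, its feature is parallel to $p$.

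For $d\ge2$, each case confines the features of class $K$ to a null set. Fubini's theorem completes the proof.

**(b)** Give class $K$ the single feature $(-\delta,0)$ with $0<\delta<\alpha$. Put all other features in the box $(-2\alpha,-\alpha)\times(1,2)$. Class $1$ has one feature $x_1$. Each class $y=2,\dots,K-1$ has two linearly independent features, and $x_1$ is a strictly positive combination of them. These datasets and their rotations form a nonempty open set.

If all margins of $W$ are non-negative, the three constraints between classes $1$ and $y$ force $w_y=w_1$. The vector $w=(1,M)$ with $M$ large separates class $K$ from the rest. So class $K$ is isolated. The second coordinate of the class sum is below $2$ for class $1$ and above $2$ for class $2$. Hence some example is misclassified.

Write $w=(w^{(1)},w^{(2)})$. The constraints of the weighted SVM are
$$\delta w^{(1)}\ge b_n\quad(y_n=K),\qquad w^{(2)}\ge\frac{b_n+|x_n^{(1)}|\,w^{(1)}}{x_n^{(2)}}\quad(y_n<K).$$
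The lower bounds on $w^{(2)}$ are non-negative and increase with $w^{(1)}$. So the optimum takes $w^{(1)}$ as small as allowed.

For $\hat W$, this gives $w^{(1)}=1/\delta$ and $0<w^{(2)}\le1+2\alpha/\delta$. The example of class $K$ is a support vector, and $w$ is within angle $3\alpha$ of the first axis.

For $\hat W_0$, it gives $w^{(1)}=0$ and $w^{(2)}>0$. So $w$ lies on the second axis and has zero margin on the example of class $K$. The angle between the two solutions is at least $\pi/2-3\alpha$.

**(c)** Every step of gradient descent is a non-negative combination of the matrices $\tilde x_{n,k}$. So every limit point $U$ of $W_t/\|W_t\|$ lies in the closed cone that they generate. The risk is bounded along the trajectory and $\psi(u)\ge\psi_1(\min u)$, so all margins of $W_t$ are bounded below. Every limit point $U'$ therefore has non-negative margins, and $\langle U,U'\rangle\ge0$. ∎
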